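# Greedy-GQ with Random Features: A Sharp Phase Transition and the Learned Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-GQ learns a control policy from off-policy data by minimizing the mean squared projected Bellman error (MSPBE). Its finite-time analyses guarantee an approximately stationary point. They do not say whether that point solves the projected Bellman equation, or what policy it yields. We study both questions for random linear features whose number is a fraction $\alpha$ of the number of state-action pairs. On balanced Garnet problems whose branching factor is at least the number of actions, we find an exact threshold. Above it, the MSPBE is bounded away from zero at every parameter. Below it, a solution exists, and every near-solution is the optimal action-value function for the shorter discount $\alpha\gamma$ and noisy rewards. The noise is asymptotically Gaussian, and a scalar equation determines its variance. This gives the limiting value of the learned policy, which falls to that of random play at the threshold. For large branching factors, every stationary point below the threshold is the unique solution. Finally, we prove a divergence theorem that applies to every MDP with sufficiently many actions.

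## 1 Introduction

Value-based reinforcement learning (RL) estimates the optimal action-value function and acts greedily on the estimate. With linear function approximation, the estimate is usually defined by a projected Bellman equation. Q-learning may diverge on this equation under off-policy sampling (Baird, 1995). Greedy-GQ (Maei et al., 2010) instead performs gradient descent on the squared residual, the MSPBE $J$.

The cost of reaching $\|\nabla J\|^2\le\epsilon$ has been studied closely. Wang & Zou (2020) obtained a sample complexity of order $\epsilon^{-3}$. Ma et al. (2021) reduced it to $\epsilon^{-2}$ by variance reduction, and this order also holds for the mini-batch and vanilla algorithms, up to logarithms (Xu & Liang, 2020; Wang et al., 2022). However, $J$ is nonconvex, and specially built examples show that the projected equation can have no solution (de Farias & Van Roy, 2000). Experiments, including those of Ma et al., use randomly generated Garnet problems and random features, about which such examples say nothing. This raises a first question.

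- *Q1: On a typical instance, does a stationary point of the MSPBE solve the projected Bellman equation?*

Even an exact solution is useful only through its greedy policy. Thrun & Schwartz (1993) modeled approximation error as independent noise and observed that maximization turns this noise into an upward bias. In an actual projected equation, the error is a deterministic function of the solution, and its size depends on the bias it creates. This leads to a second question.

- *Q2: When the equation can be solved, what policy does its solution give?*

### 1.1 Our Contributions

We take $A$ actions, $n\to\infty$ states and $d\approx\alpha nA$ centered Gaussian features.

**An exact threshold.** For balanced Garnet problems with branching factor $b\ge A$, solvability is decided by whether a number $\varrho(\alpha,\gamma,A,b)$ is below or above one. This number does not depend on the nonnegative rewards. An explicit sufficient condition for failure holds for every $b$. For example, with three actions and $\gamma=0.95$, there is with high probability no solution for any $\alpha\in[0.65,0.99]$. Adding features can therefore make a solvable problem unsolvable.

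**The learned policy.** Below the threshold, we characterize all parameters with small MSPBE simultaneously, so the result applies to any algorithm that finds one. Random projection shortens the discount to $\alpha\gamma$ and adds Gaussian reward noise. The noise level diverges at the threshold.

**Stationary points.** As $b$ grows, the threshold tends to a closed formula. Below that formula and for large $b$, approximate stationarity implies closeness to the unique solution.

**Arbitrary MDPs, and a remedy.** The same formula gives a condition under which fitted Q-iteration diverges from every initialization, on every MDP with sufficiently many actions. On balanced Garnet problems with $b\ge A$, appending one constant feature restores solvability for all $\alpha$ and $\gamma$.

The main technical difficulty is that the greedy policy depends on the features and ranges over $A^n$ possibilities, while the projected Bellman operator need not be a contraction. We handle this with a volume estimate that is exact on the exponential scale.

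### 1.2 Related Work

**Projected Bellman equations.** Melo et al. (2008) give a sufficient condition for convergence of linear Q-learning. Meyn (2024) proves existence of solutions under suitable parameter-dependent exploration. Lee & Yang (2026) study Bellman residual minimization for control, obtaining global convergence in the tabular case and stationarity with linear features. We know of no earlier solvability threshold for random control problems.

**Random features in RL.** Ghavamzadeh et al. (2010), Thomas (2022) and Brellmann et al. (2024) study policy evaluation, where the projected equation is linear. The shrinkage by $\alpha$ in our result parallels the implicit regularization of random features in regression (Jacot et al., 2020). The overestimation mechanism is due to Thrun & Schwartz (1993). We derive their noise model from the equation and determine its variance.

**Random nonlinear equations.** Our scalar equation has the form of a state evolution equation in approximate message passing (Bayati & Montanari, 2011; Rangan et al., 2019). Those theorems describe particular iterations, whereas we need to control every approximate solution. First-moment counts of equilibria appear in Fyodorov & Khoruzhenko (2016). Huang & Sellke (2023) extend such counts to approximate critical points of spin glasses. Our proof follows this general strategy for a nonsmooth, non-gradient equation.

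## 2 Preliminaries: Policy Optimization and Greedy-GQ

### 2.1 Policy Optimization

Consider an MDP with $n$ states, $A\ge2$ actions, $N=nA$ state-action pairs and discount $\gamma\in(0,1)$. Its mean rewards are $r(s,a)\in[0,1]$. Define
$$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad (MQ)(s)=\max_aQ(s,a),\qquad TQ=r+\gamma PMQ .$$
We write $V^\pi$ for the discounted value of a policy $\pi$.

The behavior policy is uniform and has a stationary state distribution $\mu>0$. A pair $(s,a)$ has weight $\mu(s)/A$. For functions of states or pairs, $\bar f$, $\langle f,g\rangle$ and $\|f\|$ denote the mean, inner product and norm under these weights. Then
$$\overline{Pv}=\bar v,\qquad \|Pv\|\le\|v\|,\qquad \|MQ-MQ'\|\le\sqrt A\,\|Q-Q'\|. \tag{1}$$

### 2.2 Greedy-GQ with Linear Function Approximation

Let $Q_\theta(s,a)=\phi_{s,a}^\top\theta$ with $\theta\in\mathbb R^d$. Let $\mathcal V$ be the space of these functions, $\Pi$ the orthogonal projection onto $\mathcal V$, and $C=\mathbb E_\mu[\phi\phi^\top]$. Greedy-GQ minimizes
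$$J(\theta)=\tfrac12\|\Pi TQ_\theta-Q_\theta\|^2 .$$
Its zeros are the solutions of $Q=\Pi TQ$. They are also the equilibria of linear Q-learning and the fixed points of population fitted Q-iteration. We write $\pi_\theta$ for any policy that is greedy for $Q_\theta$.

Finite-time analyses replace the maximum by a softmax average or by mellowmax (Asadi & Littman, 2017). At inverse temperature $\omega$, either replacement changes $\sqrt{2J}$ by at most $(\log A)/\omega$, uniformly in $\theta$. Theorems 4.1(a) and 4.2 tolerate a constant error in $\sqrt J$, so they also apply to these objectives for sufficiently large fixed $\omega$.

## 3 Greedy-GQ with Random Features

**Assumption 3.1 (Random features).** Up to a common scale, the coordinates of the vectors $\sqrt{\mu(s)}\,\phi_{s,a}$ are independent standard Gaussians, independent of the MDP.

Thus $\mathcal V$ is a uniformly random $d$-dimensional subspace of $L^2(\mu)$. When $\mu$ is uniform, the features are simply i.i.d. Gaussian.

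Let $m_A$ be the expected maximum of $A$ independent standard Gaussians. For a feature ratio $\alpha$, set
$$\nu=\sqrt{\alpha(1-\alpha)},\qquad h_\mu=\sum_s\sqrt{\mu(s)/n},\qquad \Gamma=\gamma\,(\alpha+h_\mu m_A\nu). \tag{2}$$
For uniform $\mu$ we have $h_\mu=1$, and $\Gamma$ has a simple meaning. The projection of the constant function $\mathbf 1$ is close to $\alpha\mathbf 1+\nu Z$, with $Z$ standard Gaussian. After maximization and discounting, its mean is $\Gamma$.

**Assumption 3.2 (Balanced Garnet problem).** For each action $a$, draw $b$ independent uniform permutations $p_{a,1},\dots,p_{a,b}$ of the states, and let $P(\cdot|s,a)=b^{-1}\sum_j\delta_{p_{a,j}(s)}$. The rewards $r(s,a)$ are independent of the permutations and i.i.d. from a fixed law on $[0,1]$ with positive mean. The parameters $A,b,\gamma$ are fixed, $n\to\infty$, and $d/N\to\alpha\in(0,1)$.

This is a version of the Garnet model (Archibald et al., 1995) with equal transition weights and equal in-degrees, so $\mu$ is uniform. We write "w.h.p." for "with probability tending to one".

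Locally, the MDP looks like a tree in which each pair has $b$ child states and each state has $A$ pairs. Give every pair $x$ of this tree an independent reward $r_x$ and standard Gaussian $Z_x$. For $\lambda,\sigma\ge0$, consider
$$Y(x)=\lambda r_x+\frac\gamma b\sum_{s\text{ child of }x}\max_a\{\alpha Y(s,a)+\sigma Z_{s,a}\}. \tag{3}$$
Iterating (3) from zero converges in $L^2$ (Lemma F.2). Let $Y_{\lambda,\sigma}$ be the limit at the root, and define
$$\varrho=\nu\,\big(\mathbb E\,Y_{0,1}^2\big)^{1/2}.$$
Lemma F.4 shows that
$$\frac{\gamma\nu\,m_A}{1-\alpha\gamma}\le\varrho\le\frac{\gamma\nu}{1-\alpha\gamma}\Big(m_A+2\sqrt{A/(b-\gamma^2)}\Big). \tag{4}$$
The left side exceeds one exactly when $\Gamma>1$.

Finally, take $\lambda=1$ and follow the policy that is greedy for $\alpha Y+\sigma Z$, starting at a fixed state of the tree. Let $\mathsf v(\sigma)$ be the expected $\gamma$-discounted sum of the true rewards that it collects.

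## 4 Phase Transition Analysis of Greedy-GQ

Assumptions 3.1 and 3.2 hold in this section, except in Theorem 4.5. Several results use the condition
$$\alpha^2\gamma^2A<b. \tag{5}$$
It holds for all $\alpha$ and $\gamma$ when $b\ge A$.

**Theorem 4.1 (Exact threshold).**

(a) Suppose that $\Gamma>1$, or that $\varrho>1$ and (5) holds. There is $c>0$ such that, w.h.p.,
$$J(\theta)\ge c\,(1+\|Q_\theta\|^2)\quad\text{for all }\theta .$$

(b) If $\varrho<1$ and (5) holds, then w.h.p. $J$ has a zero.

In case (a), $J$ is coercive and therefore has stationary points. None of them is an approximate solution. By (4), $\varrho\to0$ as $\alpha\to0$ or $\alpha\to1$, so for $b\ge A$ failure occurs only at intermediate feature ratios.

To describe the solutions, put $z_\theta=Q_\theta-\alpha TQ_\theta$. Then $Q_\theta$ is exactly the optimal action-value function for discount $\alpha\gamma$ and reward $\alpha r+z_\theta$. The next theorem identifies $z_\theta$.

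**Theorem 4.2 (The learned policy).** Suppose that $\varrho<1$ and (5) holds. The equation
$$\sigma^2=\alpha(1-\alpha)\,\mathbb E\,Y_{1,\sigma}^2$$
has a unique positive root $\sigma_*$, and $\sigma_*^2\ge\nu^2\,\mathbb Er^2/(1-\varrho^2)$.

For every $\delta>0$ there is $\epsilon>0$ with the following property. Let $f:\mathbb R^N\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|$. It may depend on the MDP but not on the features. Then, w.h.p., every $\theta$ with $J(\theta)\le\epsilon$ satisfies
$$|f(z_\theta)-\mathbb E_Zf(\sigma_*Z)|\le\delta,\qquad \Big|\frac1n\sum_sV^{\pi_\theta}(s)-\mathsf v(\sigma_*)\Big|\le\delta,$$
where $Z$ is standard Gaussian in $\mathbb R^N$.

**Corollary 4.3 (Collapse at the threshold).** If $\alpha$ tends to a point of $(0,1)$ in such a way that $\varrho\uparrow1$, then $\mathsf v(\sigma_*)\to\mathbb Er/(1-\gamma)$. This is the value of the uniformly random policy.

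Next we connect solutions to the stationarity criterion of finite-time analyses.

**Theorem 4.4 (Stationary points).** Suppose that $\Gamma<1$ and $b\ge(18A/(1-\Gamma))^2$. Put $c_0=(1-\Gamma)/(6\sqrt A)$. Then w.h.p. $J$ has a unique zero $\theta^\circ$, and every Clarke subgradient $g$ at every $\theta$ satisfies
$$g^\top C^{-1}g\ \ge\ 2c_0^2J(\theta)\ \ge\ c_0^4\|Q_\theta-Q_{\theta^\circ}\|^2 .$$
The same holds with mellowmax at any temperature.

For large $b$, this settles Q1 whenever $\Gamma\ne1$. All stationary points solve the equation if $\Gamma<1$, and none does if $\Gamma>1$.

With many actions, failure requires no randomness in the MDP.

**Theorem 4.5 (Arbitrary MDPs).** For every $\delta\in(0,1)$ there is $A_0$ with the following property. Take any MDP as in Section 2 with $A\ge A_0$ and $\bar r>0$. Let Assumption 3.1 hold, set $\alpha=d/N$, and suppose $\Gamma\ge1+\delta$. With probability at least $1-e^{-n}$:

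(a) $J(\theta)\ge\bar r^2/(2A)$ for every $\theta$.

(b) For every $Q_0\in\mathcal V$ and all steps $\eta_k\in(0,1]$ with $\sum_k\eta_k=\infty$, the iteration $Q_{k+1}=Q_k+\eta_k(\Pi TQ_k-Q_k)$ satisfies $\|Q_k\|\to\infty$.

Part (b) covers population fitted Q-iteration, and expected Q-learning with orthonormalized features.

It matters in these results that the features are centered.

**Proposition 4.6 (A constant feature).** Suppose that (5) holds, and append the constant function to the features. Then w.h.p. $J$ has a zero, whatever the value of $\varrho$.

## 5 Sketch of the Technical Proof

For a fixed vector $y$, the error $\Pi y-\alpha y$ resembles $\nu\|y\|Z$. The central step, Lemma E.1, shows that this remains true for $y=TQ$ at every approximate solution $Q$, although $Q$ depends on $\Pi$.

**Step 1:** We integrate a narrow Gaussian density of the residual $Q-\Pi TQ$ over the atypical $Q$. We then substitute $z=Q-\beta TQ$, with $\beta\in[0,1]$. This map is a bijection because a discounted Bellman equation has a unique solution. Its Jacobian is $e^{o(N)}$ because the MDP has few short cycles. The expected integral is therefore at most $e^{-cN}$.

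**Step 2:** A cruder version of this estimate shows that approximate solutions have few nearly tied actions. The residual is then almost affine near each of them.

**Step 3:** For all policies simultaneously, we construct an approximate inverse of the linearized residual with determinant $e^{o(N)}$. One atypical approximate solution would thus contribute more to the integral than Step 1 allows.

**Step 4:** Gaussianity forces the scalar equation of Theorem 4.2. A monotonicity argument shows that this equation has a root exactly when $\varrho<1$. In that case, degree theory gives an exact solution of the projected equation.

## 6 Numerical Values

The maximum of $\Gamma$ over $\alpha$ is $\gamma(1+\sqrt{1+m_A^2})/2$. The values below are computed from (2), and Theorem 4.1(a) applies to them for every branching factor.

| $A$ | $m_A$ | Failure for some $\alpha$ once $\gamma$ exceeds | Failure at $\gamma=0.95$ for $\alpha$ in |
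|---|---|---|---|
| 2 | 0.564 | 0.932 | $[0.86,\,0.98]$ |
| 3 | 0.846 | 0.866 | $[0.65,\,0.99]$ |
| 4 | 1.029 | 0.822 | $[0.54,\,0.99]$ |

## 7 Conclusion

We located the solvability threshold of the Greedy-GQ objective on balanced Garnet problems and identified the policy given by its solutions. Several cases remain open. When (5) fails, we prove only the explicit sufficient condition for failure. For small $b$, we do not exclude spurious stationary points below the threshold. The constant $A_0$ in Theorem 4.5 is large, and the sharp results do not cover Garnet problems with unequal in-degrees.

# Appendix

## A Notation and Quoted Results

Absolute values and inequalities between vectors are pointwise. We write $\|\cdot\|_E$ for the Euclidean norm, so $\|x\|=\|x\|_E/\sqrt N$ for $x\in\mathbb R^N$ under Assumption 3.2. Let $\operatorname{tr}_N=N^{-1}\operatorname{tr}$, and let $\varphi_\tau$ be the density of $\tau Z$.

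For a policy $\pi$, put $(S_\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $P_\pi=PS_\pi$. Both have operator norm at most $\sqrt A$. For the uniform policy $u$, they have norm at most one.

The operator $\mathcal N=PM$ is monotone, subadditive and positively homogeneous. It commutes with adding constants and satisfies $|\mathcal Nf-\mathcal Ng|\le\mathcal N|f-g|$. Define
$$T_\lambda Q=\lambda r+\gamma\mathcal NQ,\qquad \Pi_t=\alpha I+t(\Pi-\alpha I)\quad(0\le t\le1).$$
Then $T_\lambda(\lambda Q)=\lambda TQ$ and $\|\Pi_t\|_{op}\le1$. For $\beta\in[0,1]$, let $\mathcal Q_{\beta,\lambda}(z)$ be the solution of $Q=\beta T_\lambda Q+z$. It exists and is unique by contraction in the supremum norm.

We use the following known facts.

**(R1) Random projections.** For fixed $y\neq0$,
$$\Pi y=By+\sqrt{B(1-B)}\,\|y\|\,U,$$
where $B\sim\mathrm{Beta}(d/2,(N-d)/2)$ and $U$ is independent of $B$ and uniform on $\{U\perp y:\|U\|=1\}$. We have $\mathbb P(|B-d/N|\ge x)\le2e^{-cNx^2}$ for an absolute $c>0$. If $d/N\to\alpha\in(0,1)$, then for every $K$ there is $\beta_0>0$ with $\mathbb P(B\notin[\beta_0,1-\beta_0])\le e^{-KN}$ for large $N$.

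**(R2) Concentration** (see Meckes, 2019). If $f$ is 1-Lipschitz for $\|\cdot\|_E/\sqrt N$, then $\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge x)\le2e^{-Nx^2/2}$. A function on $SO(N)$ that is $L$-Lipschitz in Frobenius norm deviates from its Haar mean by $x$ or more with probability at most $2e^{-cNx^2/L^2}$.

**(R3) Asymptotic freeness** (Collins & Śniady, 2006). Take deterministic matrices with bounded norms and convergent mixed normalized traces. A uniformly random projection of rank $(\alpha+o(1))N$ is asymptotically free from them, in expected normalized trace. Under freeness, an alternating product of centered elements has trace zero. Two such products with the same alternation pattern have inner product equal to the product of their factorwise inner products. Products with different patterns are orthogonal.

**(R4) Random permutations.** Let $W$ be the average of $m$ independent uniform $n\times n$ permutation matrices. For fixed $m$ and $k$, the norm of $W^k$ on mean-zero vectors is at most $(k+1)m^{-k/2}+o(1)$ in probability. This combines the strong convergence theorem of Bordenave & Collins (2019) with the inequality of Haagerup (1979).

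The lemmas in Appendix F do not involve the features. In the other Garnet proofs, we condition on the MDP and treat their conclusions as deterministic. A diagonal argument justifies this on events whose probability tends to one.

## B Proofs of Theorems 4.1 and 4.2 and Their Consequences

The key input is Lemma E.1. We first put approximate solutions into the form it requires.

Suppose that $TQ\ne0$ and
$$\|Q-\Pi_tTQ\|\le\epsilon\|TQ\|,\qquad \epsilon\le1. \tag{6}$$
Set $\lambda=1/\|TQ\|$ and $Q'=\lambda Q$. Then $\|T_\lambda Q'\|=1$, $\|Q'-\Pi_tT_\lambda Q'\|\le\epsilon$ and $\|Q'\|\le2$. By (1), $\lambda\|r\|\le1+2\sqrt A$. Hence $\lambda$ is at most a constant $\lambda_0$, and Lemma E.1 applies to $z=Q'-\alpha T_\lambda Q'$.

Assume (5), and consider the tests
$$f_\lambda(z)=\|T_\lambda\mathcal Q_{\alpha,\lambda}(z)\|.$$
They are uniformly Lipschitz in $(\lambda,z)$ by Lemma F.3, and $f_\lambda(z)=1$ at the vector just constructed. Apply Lemmas E.1 and F.2 on a finite grid of parameters. For every $\delta>0$ we obtain $\epsilon>0$ such that, w.h.p., for all $t$ and $Q$,
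$$\text{(6) implies}\quad\big|(\mathbb EY_{\lambda,t\nu}^2)^{1/2}-1\big|\le\delta. \tag{7}$$

Write $G(\lambda)=(\mathbb EY_{\lambda,\nu}^2)^{1/2}$. By Lemma F.4, $G$ is continuous and increases strictly from $G(0)=\varrho$ to infinity.

### B.1 Proof of Theorem 4.1(a)

It suffices to exclude (6) at $t=1$ for some fixed $\epsilon$. Indeed, with $e=\|Q-\Pi TQ\|$, we then have
$$\|TQ\|\le e/\epsilon,\qquad \|Q\|\le\|TQ\|+e,\qquad \|r\|\le\|TQ\|+\sqrt A\|Q\|.$$
Together these bound $1+\|Q\|$ by a constant times $e$.

If $\varrho>1$ and (5) holds, then (7) with $\delta<\varrho-1$ excludes (6).

Now suppose that $\Gamma>1$, without assuming (5). Define
$$Q^{[0]}(z)=(I-\alpha\gamma P_u)^{-1}z,\qquad Q^{[j+1]}(z)=z+\alpha\gamma\mathcal NQ^{[j]}(z),\qquad f(z)=\gamma\overline{\mathcal NQ^{[k]}(z)}.$$
For fixed $k$, the Lipschitz constant of $f$ is independent of $n$. Since $r\ge0$,
$$Q'\ge z+\alpha\gamma\mathcal NQ'\ge z+\alpha\gamma P_uQ'.$$
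Thus $Q'\ge Q^{[0]}(z)$, and by induction $Q'\ge Q^{[k]}(z)$. It follows that $f(z)\le\overline{T_\lambda Q'}\le1$.

Both $|Q^{[0]}(z)|$ and $|\mathcal Q_{\alpha,0}(z)|$ are at most $\sum_j(\alpha\gamma)^j\mathcal N^j|z|$. Hence
$$|\mathcal NQ^{[k]}(z)-\mathcal N\mathcal Q_{\alpha,0}(z)|\le2\sum_{j\ge k}(\alpha\gamma)^j\mathcal N^{j+1}|z|.$$
By (17) and Lemma F.2, for large $k$ and then large $n$, the mean $\mathbb Ef(\nu Z)$ is arbitrarily close to $\nu\mathbb EY_{0,1}$. Lemma F.4 gives $\nu\mathbb EY_{0,1}\ge\gamma\nu m_A/(1-\alpha\gamma)>1$. For small $\epsilon$, Lemma E.1 then gives $f(z)>1$, a contradiction. ∎

### B.2 Proof of Theorem 4.1(b)

By Lemma F.4,
$$(\mathbb EY_{\lambda,t\nu}^2)^{1/2}\le t\varrho+\lambda/(1-\gamma).$$
Take $\delta=(1-\varrho)/2$ in (7). Every solution of $Q=\Pi_tTQ$ with $TQ\neq0$ then has $\lambda\ge(1-\gamma)(1-\varrho)/2$. Since $\|Q\|\le\|TQ\|$, all solutions are bounded uniformly over $t\in[0,1]$.

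At $t=0$ the equation is $Q=\alpha TQ$. Continue the homotopy through $Q=\beta TQ$, with $\beta$ decreasing to zero. These solutions satisfy $\|Q\|_\infty\le1/(1-\gamma)$.

On a sufficiently large ball, $I-\Pi T$ therefore has the same Brouwer degree as the identity. It has a zero, and this zero lies in $\mathcal V$. ∎

### B.3 Proof of Theorem 4.2

There is a unique $\lambda_*>0$ with $G(\lambda_*)=1$. By homogeneity of (3), the unique positive root is $\sigma_*=\nu/\lambda_*$. Inequality (18) gives $\lambda_*^2\mathbb Er^2\le1-\varrho^2$, which is the claimed bound.

Let $Q=Q_\theta$. We have $\|r\|\le(1+\sqrt A)\|TQ\|+\sqrt{2AJ(\theta)}$. Thus, when $J(\theta)$ is small, $\|TQ\|$ is bounded below and (6) holds at $t=1$ with a small tolerance. By (7) and strict monotonicity, $\lambda$ is as close to $\lambda_*$ as we wish. In particular, $\|z_\theta\|$ is bounded. Apply Lemma E.1 to the test $z\mapsto\lambda_*f(z/\lambda_*)$ at $z=\lambda z_\theta$. This proves the first estimate.

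For the policy value, fix $\omega>0$ and define the weights
$$\pi^-(a|s)=\min\Big\{1,\frac{(Q(s,a)-\max_{a'\ne a}Q(s,a'))_+}{\omega}\Big\},\qquad \pi^+(a|s)=\Big(1-\frac{MQ(s)-Q(s,a)}{\omega}\Big)_+ .$$
Every greedy policy lies between them. Since $r\ge0$, its mean $k$-step return lies between the two numbers
$$R^\pm(Q)=\sum_{j<k}\gamma^j\,\overline{(S_{\pi^\pm}P)^jS_{\pi^\pm}r}.$$

Each $R^\pm$ is an average of Lipschitz functions of boundedly many entries of $Q$, and each entry occurs boundedly often. By Lemma F.3, $R^\pm\circ\mathcal Q_{\alpha,1}$ is therefore Lipschitz uniformly in $n$. The first estimate and Lemma F.2 show that $R^\pm(Q_\theta)$ is close to its expectation on the tree.

Ties on the tree have probability zero, because the Gaussians at a state are independent of the values of $Y$ there. As $\omega\to0$, both tree expectations tend to the $k$-step part of $\mathsf v(\sigma_*)$. The omitted rewards total at most $\gamma^k/(1-\gamma)$. Choose $k$, then $\omega$, then $\epsilon$. ∎

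### B.4 Proof of Corollary 4.3

We have $\lambda_*\to0$, and $|Y_{\lambda_*,\nu}-Y_{0,\nu}|\le\lambda_*/(1-\gamma)$ at every pair. At a given state, the greedy actions for $\lambda_*$ and for $0$ can differ only if two entries of $\alpha Y_{0,\nu}+\nu Z$ are within $2\lambda_*/(1-\gamma)$. Conditioning on $Y$ shows that this has probability $O(\lambda_*/\nu)$.

The two policies therefore agree to any fixed depth with probability tending to one. The policy for $\lambda=0$ is independent of the rewards, so its expected value is $\mathbb Er/(1-\gamma)$. ∎

### B.5 Proof of Proposition 4.6

Let $\mathcal H=\mathbf 1^\perp$ and $T^0_\lambda Q=T_\lambda Q-\overline{T_\lambda Q}$. After subtracting their means, the random features span a uniform $d$-dimensional subspace of $\mathcal H$, with projection $\Pi^0$. If $Q\in\mathcal H$ solves $Q=\Pi^0T^0_1Q$, then $Q+\overline{TQ}/(1-\gamma)$ solves the enlarged projected equation.

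Appendix E applies on $\mathcal H$ to $T^0_\lambda$ and $\Pi^0$, with the following changes.

- The inverse of $I-\beta T^0_\lambda$ is the centered version of $\mathcal Q_{\beta,\lambda}$.
- Its affine pieces have determinant $\det(I-\beta\gamma P_\pi)/(1-\beta\gamma)=e^{o(N)}$.
- Compression to $\mathcal H$ is a bounded-rank change, so the limiting traces are unchanged.
- The cube in Step 2 is replaced by $\{Q_0+h-\bar h:\|h\|_\infty\le\kappa/2\}$, whose volume in $\mathcal H$ is at least $\kappa^{N-1}/\sqrt N$.

Using the test $\|T^0_\lambda\mathcal Q_{\alpha,\lambda}(z)\|$, we obtain (7) with the standard deviation of $Y_{\lambda,t\nu}$ in place of its root mean square. By Lemma F.4,
$$\nu^2\operatorname{Var}Y_{0,1}\le\frac{\alpha(1-\alpha)}{1-\alpha^2}<\frac12 .$$
The degree argument of Section B.2 now applies with $2^{-1/2}$ in place of $\varrho$. ∎

## C Proof of Theorem 4.4

By (R1) and the law of large numbers, $\gamma\overline{M\Pi\mathbf 1}\to\Gamma$. Apply (R4) separately to each action. Then, w.h.p., for every randomized policy $\pi$ and every state function $w$,
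$$1-\gamma\overline{S_\pi\Pi\mathbf 1}\ge\frac{1-\Gamma}2,\qquad \|P(w-\bar w)\|\le\frac3{\sqrt b}\|w\|.$$

Take $x\in\mathcal V$, and put $w=S_\pi x$ and $e=(I-\gamma\Pi P_\pi)x$. Then
$$x=\gamma\bar w\,\Pi\mathbf 1+e',\qquad \|e'\|\le\|e\|+3\sqrt{A/b}\,\|x\|.$$
Apply $S_\pi$ and take means. This gives $(1-\Gamma)|\bar w|/2\le\sqrt A\|e'\|$. Consequently,
$$\|x\|\le\frac{3\sqrt A}{1-\Gamma}\|e'\|\le\frac{3\sqrt A}{1-\Gamma}\|e\|+\frac12\|x\|.$$
Thus, for every $\pi$, the operator $I-\gamma\Pi P_\pi$ on $\mathcal V$ has smallest singular value at least $c_0$.

Let $F(Q)=Q-\Pi TQ$. The generalized gradients of both the maximum and mellowmax are probability vectors. In orthonormal coordinates on $\mathcal V$, every Clarke subgradient of $J$ therefore equals $(I-\gamma\Pi P_\pi)^*F(Q)$ for some $\pi$. This proves the first inequality.

Integration along a segment gives $F(Q)-F(Q')=(I-\gamma\Pi P_\pi)(Q-Q')$ for some $\pi$. Hence $\|F(Q)-F(Q')\|\ge c_0\|Q-Q'\|$ on $\mathcal V$. In particular, $J$ is coercive. Its minimizer is stationary, so it is a zero by the first inequality. Uniqueness and the second inequality follow. ∎

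## D Proof of Theorem 4.5

Let $\mathcal Y=\operatorname{span}(r)+\operatorname{range}(P)$. This space has dimension at most $n+1$ and contains every $TQ$. We show that, with the stated probability,
$$\gamma\,\overline{M\Pi y}\ge\bar y+\tfrac\delta2\|y\|\quad\text{for all }y\in\mathcal Y. \tag{8}$$

Throughout, $A$ is large in terms of $\delta$ only. The hypothesis says that
$$\gamma\nu h_\mu m_A\ge1-\alpha\gamma+\delta. \tag{9}$$
Since $m_A\le\sqrt{2\log A}$, it implies $\nu\ge\delta/\sqrt{2\log A}$. Put
$$\eta=\delta/8,\qquad \ell=(1-\eta)\sqrt{2\log A},\qquad \omega=A^{-\eta/8}.$$
Let $\zeta(s,a)=Z_{s,a}/\sqrt{n\mu(s)}$. This is an isotropic Gaussian vector in $L^2(\mu)$ with $\mathbb E\|\zeta\|^2=1$.

**A lower tail for maxima.** Let $X_s=(\ell-\max_aZ_{s,a})_+$. Since $\mathbb P(Z_{s,a}>\ell)\ge A^{\eta-1}$, we have $\mathbb P(X_s>0)\le e^{-A^\eta}$. For $x\ge2\ell$, we also have $\mathbb P(X_s>x)\le e^{-Ax^2/8}$. Hence $\mathbb E\exp(A^{\eta/2}X_s^2)\le2$, and
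$$\mathbb P\Big(\frac1n\sum_sX_s^2>\omega^2\Big)\le p:=2^ne^{-nA^{\eta/4}}.$$

The Gaussian distribution function is log-concave. For fixed numbers $x_a$, it follows that $\max_a(x_a+Z_a)$ stochastically dominates $A^{-1}\sum_ax_a+\max_aZ_a$. By independence across states, for each fixed vector $x$, the variable $\overline{M(x+\zeta)}$ stochastically dominates
$$\bar x+\sum_s\sqrt{\mu(s)/n}\,\max_aZ_{s,a}\ \ge\ \bar x+h_\mu\ell-\Big(\frac1n\sum_sX_s^2\Big)^{1/2}.$$
Thus, except with probability $p$,
$$\overline{M(x+\zeta)}\ge\bar x+h_\mu\ell-\omega. \tag{10}$$

**One direction.** Fix $y$ with $\|y\|=1$. In (R1), realize $U$ as the normalized component of $\zeta$ orthogonal to $y$. Then $\Pi y=\beta y+\sigma\zeta$ for random scalars $\beta$ and $\sigma$. Beta and Gaussian concentration give $|\beta-\alpha|\le\omega$ and $|\sigma-\nu|\le\omega$, except with probability $O(e^{-c\omega^4N})$. In particular, $\sigma\ge\nu/2$ and $|\beta/\sigma|\le A$.

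Apply (10) to $x=\tau y$ for all $\tau\in A^{-1}\mathbb Z\cap[-A,A]$. By (1), rounding $\beta/\sigma$ to this grid costs at most $2/\sqrt A$. We get
$$\overline{M\Pi y}\ge\alpha\bar y+\nu h_\mu\ell-O(\omega\ell). \tag{11}$$

**All directions.** Take a $1/A$-net of the unit sphere of $\mathcal Y$ with at most $(3A)^{n+1}$ points. The total failure probability is at most
$$(3A)^{n+1}\big[(2A^2+1)p+O(e^{-c\omega^4N})\big]\le e^{-n}.$$
By (1), inequality (11) extends to the whole sphere. Using (9) and $\bar y\le1$,
$$\gamma\overline{M\Pi y}\ge\alpha\gamma\bar y+(1-\eta)(1-\alpha\gamma+\delta)-\delta/4\ge\bar y+\delta/2.$$
Homogeneity proves (8).

**Conclusion.** By (1) and (8), $\overline{T\Pi y}\ge\bar r+\bar y$ on $\mathcal Y$. Taking $y=TQ$ gives
$$\bar r\le\overline{T\Pi TQ}-\overline{TQ}\le\sqrt A\,\|\Pi TQ-Q\|,$$
which proves (a).

For (b), set $y_0=0$, $y_{k+1}=y_k+\eta_k(TQ_k-y_k)$ and $q_k=\prod_{j<k}(1-\eta_j)$. Then $y_k\in\mathcal Y$, $Q_k=\Pi y_k+q_kQ_0$ and $q_k\to0$. Moreover,
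$$\bar y_{k+1}\ge\bar y_k+\eta_k\big(\bar r-\sqrt A\,q_k\|Q_0\|\big).$$
Hence $\bar y_k\to\infty$. Finally, (8) gives $\sqrt A\|\Pi y_k\|\ge\bar y_k$. ∎

## E Technical Lemmas

This appendix uses Assumptions 3.1 and 3.2. It does not use (5).

**Lemma E.1 (Gaussianity at every approximate solution).** For all $\delta,\lambda_0>0$ there is $\epsilon>0$ with the following property. Let $f$ be 1-Lipschitz for $\|\cdot\|$ and independent of the features. Then, w.h.p., whenever $t\in[0,1]$, $\lambda\in[0,\lambda_0]$ and $Q\in\mathbb R^N$ satisfy
$$\big|\|T_\lambda Q\|-1\big|\le\epsilon,\qquad\|Q-\Pi_tT_\lambda Q\|\le\epsilon, \tag{12}$$
we have $|f(Q-\alpha T_\lambda Q)-\mathbb E_Zf(t\nu Z)|\le\delta$.

We first prove two auxiliary lemmas. Fix $t$, $\lambda$ and a smoothing scale $\kappa\in(0,1)$. Define
$$F(Q)=Q-\Pi_tT_\lambda Q,\qquad \mathcal I(\mathcal E)=\int_{\mathcal E}\varphi_\kappa(F(Q))\,dQ,$$
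$$\mathcal K_\rho=\big\{Q:\|Q\|\le3,\ \big|\|T_\lambda Q\|-1\big|\le\rho\big\}\qquad(0<\rho\le\tfrac12).$$
Terms written $o(N)$ may depend on $\kappa$.

**Lemma E.2 (First moment).** Let $\mathcal E\subseteq\mathcal K_\rho$ be measurable and independent of the features. Let $D\subseteq[0,1]$ be an interval, and let $B$ have the law in (R1). Then
$$\mathbb E\,\mathcal I(\mathcal E)\le e^{o(N)}\Big[\mathbb P(B\notin D)+\sup_{\beta,\tau}\int_{\mathcal E}\varphi_\tau(Q-\beta T_\lambda Q)\,dQ\Big].$$
The supremum is over
$$\beta=\alpha+t(x-\alpha),\qquad\tau^2=t^2x(1-x)m^2+\kappa^2,\qquad x\in D,\quad|m-1|\le\rho. \tag{13}$$

*Proof.* Fix $Q\in\mathcal E$, and put $y=T_\lambda Q$ and $m=\|y\|$. Conditionally on $B=x$, (R1) gives $\Pi_ty=\beta y+\sigma U$ with $\sigma^2=t^2x(1-x)m^2$.

Couple $U$ with a standard Gaussian by setting
$$Z=\frac{\chi_{N-1}}{\sqrt N}\,U+g\,\frac y{\|y\|_E},$$
where the chi variable $\chi_{N-1}$, the standard Gaussian $g$ and $U$ are independent. The distance $\|Z-U\|_E$ is independent of $U$ and has second moment at most 3. It is therefore at most 3 with probability at least $2/3$.

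Put $w=Q-\beta y$, so that $\|w\|\le5$. On the event just described, $\varphi_\kappa(w-\sigma U)\le e^{O(\sqrt N)}\varphi_\kappa(w-\sigma Z)$. Hence
$$\mathbb E_U\varphi_\kappa(w-\sigma U)\le e^{O(\sqrt N)}\,\mathbb E_Z\varphi_\kappa(w-\sigma Z)=e^{O(\sqrt N)}\varphi_\tau(w).$$

Round $m$ to a $1/N$-net of $[1-\rho,1+\rho]$. This changes the last density by a bounded factor, and we bound it by the sum over the $O(N)$ net points.

The law of $B$ does not depend on $Q$, so we may integrate over $Q$ for each fixed $x$. For $x\notin D$, each integral is at most $e^{o(N)}$ by Lemma F.1. For $x\in D$, it is at most the stated supremum. ∎

**Lemma E.3 (Approximate inverses).** For every $\eta>0$ there is a constant $L_0$ such that, w.h.p., each deterministic policy $\pi$ admits a matrix $L$ with
$$\|L\|_{op}\le L_0,\qquad \det L\ge e^{-\eta N},\qquad\|(I-\gamma\Pi_tP_\pi)L\|_F\le(1+\eta)\sqrt N .$$

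*Proof.* Put $X=\gamma\Pi_tP_\pi$ and $\xi=\Pi-\alpha I$. Expand $X^k=\gamma^k((\alpha I+t\xi)P_\pi)^k$. The terms are
$$\gamma^k\alpha^{k-m}t^m\,P_\pi^{j_0}\xi P_\pi^{j_1}\cdots\xi P_\pi^{j_m},\qquad j_0\ge0,\quad j_1,\dots,j_m\ge1,\quad\sum_ij_i=k.$$
By Lemma F.1, the positive powers of $P_\pi$ are asymptotically centered and mutually orthogonal. By (R3), the displayed terms are asymptotically centered and mutually orthogonal as well. For each fixed $k\ge1$, we thus have, in expectation,
$$\operatorname{tr}_NX^k\to0,\qquad \frac1N\|X^k\|_F^2\to\Big(\frac{\gamma^2(\alpha^2+t^2\nu^2)}b\Big)^k\le\gamma^{2k}. \tag{14}$$
These limits hold along every feature-independent sequence of policies, so they are uniform in $\pi$.

Write $\Pi$ as a Haar rotation of a fixed projection. Both quantities in (14) are $O(N^{-1/2})$-Lipschitz in the rotation. By (R2), a fixed deviation has probability $e^{-\Omega(N^2)}$. A union bound over the $A^n$ policies shows that (14) holds in probability for all policies simultaneously.

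Now use the entire function
$$(1-x)\exp\Big(\sum_{k=1}^Kx^k/k\Big)=1-\sum_{k>K}c_kx^k .$$
Its derivative is $-x^K\exp(\sum_{k\le K}x^k/k)$, so $c_k\ge0$. Evaluating at $x=1$ gives $\sum_kc_k=1$.

Choose $K$ with $\gamma^K\le\eta/3$, and let $L=\exp(\sum_{k\le K}X^k/k)$. Since $\|X\|_{op}\le\sqrt A$, the norm of $L$ is bounded. By (14), $\det L=e^{o(N)}$.

Finally, choose $K'$ with $\sum_{k>K'}c_kA^{k/2}\le\eta/3$. Apply (14) for $k\le K'$ and the operator norm bound for $k>K'$. This gives
$$N^{-1/2}\|(I-X)L-I\|_F\le2\eta/3+o(1).\qquad∎$$

**Proof of Lemma E.1.** It suffices to treat fixed $(t,\lambda)$. Indeed, all quantities in the statement are uniformly Lipschitz in these parameters near the set (12). A result at one point therefore extends to a neighborhood, after halving $\epsilon$ and doubling $\delta$. Finitely many such neighborhoods cover the parameter set. The case $t=0$ is immediate, so assume $t>0$.

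We choose constants in the order $\rho,c,\eta,L_0,\eta',\omega,\kappa,\epsilon$.

*Step 1: atypical points have exponentially small mass.* Choose $\rho$ so small that the parameters in (13) satisfy
$$|\tau-t\nu|+2|\beta-\alpha|\le\delta/4$$
whenever $D=[\alpha-\rho,\alpha+\rho]$ and $\kappa\le\rho$. Let
$$\mathcal E_{\rm bad}=\{Q\in\mathcal K_\rho:|f(Q-\alpha T_\lambda Q)-\mathbb Ef(t\nu Z)|\ge\delta/2\}.$$
For $Q$ in this set, $z=Q-\beta T_\lambda Q$ satisfies $|f(z)-\mathbb Ef(\tau Z)|\ge\delta/4$. Since $\tau\le2$, Lemma F.1 and (R2) bound the integral in Lemma E.2 by $e^{-N\delta^2/128+o(N)}$. By (R1), $\mathbb P(B\notin D)$ is also exponentially small.

Markov's inequality gives $c>0$, independent of $\kappa$, such that w.h.p.
$$\mathcal I(\mathcal E_{\rm bad})\le e^{-cN}. \tag{15}$$
Set $\eta=\min\{c/10,1/16\}$. Take $L_0$ from Lemma E.3, enlarged if necessary so that $L_0\ge1$, and put $\eta'=\eta^2/(8AL_0^2)$.

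*Step 2: approximate solutions have few ties.* Call a state $\omega$-tied for $Q$ if its two largest entries differ by at most $\omega$. Let $\mathcal E_{\rm tie}$ consist of the points of $\mathcal K_{1/2}$ with at least $\eta'n$ such states. For $\omega\le1$,
$$\operatorname{vol}(\mathcal E_{\rm tie})\le C_A^N\,\omega^{\eta'n},$$
where $C_A$ depends only on $A$. To see this, choose $\lceil\eta'n\rceil$ tied states and their tied actions, in at most $(1+A^2)^n$ ways. The normalized differences are orthogonal coordinates, each confined to an interval of length $\sqrt2\omega$. The remaining coordinates lie in a Euclidean ball of radius $3\sqrt N$, which has volume $e^{O(N)}$.

Suppose that $Q_0$ satisfies (12) with $\epsilon\le\kappa$. The map $F$ is $(1+\sqrt A)$-Lipschitz. Hence the cube $\{\|Q-Q_0\|_\infty\le\kappa\}$ has $\mathcal I$-mass at least
$$(2\kappa)^N(2\pi\kappa^2)^{-N/2}e^{-(2+\sqrt A)^2N/2}\ge e^{-K_1N},$$
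where $K_1$ depends only on $A$.

By (R1), choose $D=[\beta_0,1-\beta_0]$ with $\mathbb P(B\notin D)\le e^{-(K_1+1)N}$. For this interval, (13) gives $\tau\ge\tau_0:=t\sqrt{\beta_0(1-\beta_0)}/2$. Choose $\omega$ so small that
$$(2\pi\tau_0^2)^{-N/2}\operatorname{vol}(\mathcal E_{\rm tie})\le e^{-(K_1+1)N}.$$
Lemma E.2 and Markov's inequality show that w.h.p. $\mathcal I(\mathcal E_{\rm tie})<e^{-K_1N}$.

If $Q_0$ had at least $\eta'n$ states that are $\omega/2$-tied, its cube would lie in $\mathcal E_{\rm tie}$ for small $\kappa$. This is impossible. So, w.h.p., every $Q_0$ satisfying (12) has fewer than $\eta'n$ such states.

*Step 3: each approximate solution has large mass nearby.* Fix features for which Step 2 and Lemma E.3 hold. Let $Q_0$ satisfy (12), let $\pi$ be a deterministic greedy policy for it, and take the corresponding $L$. For a fresh standard Gaussian $Z$, put
$$h=LZ,\qquad Q=Q_0+\kappa h,\qquad e=MQ-S_\pi Q.$$
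Then
$$F(Q)=F(Q_0)+\kappa(I-\gamma\Pi_tP_\pi)LZ-\gamma\Pi_tPe.$$

Let $h^*(s)=\max_a|h(s,a)|$. We have $0\le e(s)\le2\kappa h^*(s)$. Moreover, $e(s)=0$ unless $s$ is $\omega/2$-tied for $Q_0$ or $h^*(s)>\omega/(4\kappa)$. Each entry of $h$ is a centered Gaussian with variance at most $L_0^2$. Therefore, for small $\kappa$,
$$\mathbb E\|e\|^2\le4\kappa^2\big(\eta'AL_0^2+48AL_0^4\kappa^2/\omega^2\big)\le\eta^2\kappa^2.$$
Taking $\epsilon\le\eta\kappa$ gives $(\mathbb E\|F(Q)\|^2)^{1/2}\le(1+3\eta)\kappa$.

By Markov's inequality and the law of large numbers, the event
$$\Omega=\{\|F(Q)\|\le(1+4\eta)\kappa,\quad1-\eta\le\|Z\|^2\le4\}$$
has probability bounded below by a positive constant. Changing variables from $Q$ to $Z$ gives, for large $N$,
$$\mathcal I(\{\|Q-Q_0\|\le2L_0\kappa\})\ge\det L\cdot\mathbb E\Big[\mathbf 1_\Omega\,e^{\frac N2(\|Z\|^2-\|F(Q)\|^2/\kappa^2)}\Big]\ge e^{-7\eta N}. \tag{16}$$

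*Step 4: conclusion.* If $Q_0$ violated the conclusion of the lemma, the ball in (16) would lie in $\mathcal E_{\rm bad}$ for small $\kappa$. Since $7\eta<c$, this would contradict (15). ∎

## F Other Supporting Lemmas

Fix a depth $k$ and expose the permutations along all paths of length at most $k$ from a given state. Two paths reach the same state with probability $O((Ab)^{2k}/n)$. Hence, w.h.p., all but $o(n)$ states have a tree as their depth-$k$ forward neighborhood.

**Lemma F.1 (Traces and volumes).** For fixed $i,j\ge0$, uniformly over deterministic policies,
$$\operatorname{tr}_N\big(P_\pi^i(P_\pi^j)^\top\big)\to b^{-i}\mathbf 1\{i=j\}.$$
Uniformly over $\beta\in[0,1]$, $\lambda\ge0$ and measurable $g\ge0$,
$$\int g(Q-\beta T_\lambda Q)\,dQ\le e^{o(N)}\int g(z)\,dz.$$

*Proof.* At a pair with a tree neighborhood, the row of $P_\pi^i$ is uniform on $b^i$ pairs. These supports are disjoint for different $i$. Every other row contributes at most one to the trace. This proves the first claim.

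The map $Q\mapsto Q-\beta T_\lambda Q$ is a piecewise affine bijection. On each piece,
$$\log\det(I-\beta\gamma P_\pi)=-\sum_{k\ge1}\frac{(\beta\gamma)^k}k\operatorname{tr}P_\pi^k=o(N),$$
by the first claim and $0\le\operatorname{tr}P_\pi^k\le N$. Change variables on each piece. ∎

**Lemma F.2 (Local limit).** Iteration of (3) from zero converges in $L^2$. On the finite MDP, put $Q=\mathcal Q_{\alpha,\lambda}(\sigma Z)$ and $y=T_\lambda Q$. Then $\bar y\to\mathbb EY_{\lambda,\sigma}$ and $\|y\|^2\to\mathbb EY_{\lambda,\sigma}^2$ in $L^1$. Likewise, the state average of any fixed Lipschitz function of $(r,Q)$ along paths of bounded length converges in $L^1$ to its tree expectation, with $Q=\alpha Y+\sigma Z$ on the tree.

*Proof.* The vector $y$ satisfies $y=T_\lambda(\alpha y+\sigma Z)$, which is recursion (3). On either the MDP or the tree, $(\mathcal N^j|Z|)(x)$ is bounded by the largest absolute value of at most $(Ab)^j$ standard Gaussians. Therefore
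$$\mathbb E_Z\big[(\mathcal N^j|Z|)(x)^2\big]=O(j+1). \tag{17}$$
Iterates $k$ and $k+1$ differ by at most $(\alpha\gamma)^k(\lambda+\sigma\mathcal N^{k+1}|Z|)$. They thus converge in $L^2$, uniformly in $x$ and $n$.

At a pair with a tree neighborhood, the $k$-th iterate has the same law as on the tree. Given the permutations, it shares rewards or Gaussians with only boundedly many other entries. Chebyshev's inequality proves the claims for that iterate. Now let $k\to\infty$. ∎

**Lemma F.3 (Lipschitz dependence).** Under (5), w.h.p. the map $(\lambda,z)\mapsto\mathcal Q_{\alpha,\lambda}(z)$ is Lipschitz for $\|\cdot\|$, with a constant independent of $n$.

*Proof.* We have $P_u^k=PW^{k-1}S_u$, where $W$ is the average of the $Ab$ permutation matrices. Put
$$q=\max\{1,\ 2kA^k(Ab)^{-(k-1)/2}\}.$$
By (5), we can fix $k$ with $(\alpha\gamma)^kq<1$. For every $f\ge0$, (R4) gives
$$\mathcal N^kf\le A^kP_u^kf\le A^k\|f\|\mathbf 1+f_1,\qquad f_1=A^k|P_u^k(f-\bar f)|,\qquad\|f_1\|\le q\|f\|.$$

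Since $\mathcal N$ is monotone and commutes with adding constants, we can repeat this bound on $f_1$. We obtain $\|\mathcal N^{km}f\|\le(m+1)A^kq^m\|f\|$. Hence $\sum_j(\alpha\gamma)^j\|\mathcal N^jf\|=O(\|f\|)$.

Unrolling the Bellman equation gives
$$|\mathcal Q_{\alpha,0}(z)-\mathcal Q_{\alpha,0}(z')|\le\sum_{j\ge0}(\alpha\gamma)^j\mathcal N^j|z-z'|.$$
The claim follows because $\mathcal Q_{\alpha,\lambda}(z)=\mathcal Q_{\alpha,0}(z+\alpha\lambda r)$. ∎

**Lemma F.4 (The tree recursion).** For $0\le\lambda\le\lambda'$, we have $|Y_{\lambda',\sigma}-Y_{\lambda,\sigma}|\le(\lambda'-\lambda)/(1-\gamma)$. For $\sigma>0$,
$$\mathbb EY_{\lambda',\sigma}^2-\mathbb EY_{\lambda,\sigma}^2\ge(\lambda'^2-\lambda^2)\,\mathbb Er^2. \tag{18}$$
Moreover,
$$\mathbb EY_{0,1}\ge\frac{\gamma m_A}{1-\alpha\gamma},\qquad\operatorname{Var}Y_{0,1}\le\frac{\gamma^2}{b-\alpha^2\gamma^2},$$
and (4) holds.

*Proof.* The first claim follows by induction in (3). For $k\ge1$, the $k$-th iterate at the root has the form
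$$Y^{(k)}=\max_\pi\{\lambda R_\pi+\sigma w_\pi^\top Z\}.$$
Here $\pi$ ranges over deterministic policies on the depth-$k$ tree, identified when they visit the same pairs. The quantity $R_\pi\ge r_{\rm root}$ depends only on the rewards. The vector $w_\pi$ equals $\gamma(\alpha\gamma)^{j-1}b^{-j}$ on each of the $b^j$ pairs visited at depth $j\in\{1,\dots,k\}$, and vanishes elsewhere. Thus all $w_\pi$ have the same Euclidean norm, whose square is at most $\gamma^2/(b-\alpha^2\gamma^2)$.

Condition on the rewards, and let $E_\pi$ be the event that $\pi$ is the maximizer, which is almost surely unique. Since $w_{\pi'}^\top w_\pi\le\|w_\pi\|_E^2$, moving $Z$ in the direction $w_\pi$ preserves $E_\pi$. Given the orthogonal component of $Z$, this event is therefore an upper half-line for $w_\pi^\top Z$. Hence $\mathbb E_Z[w_\pi^\top Z\,\mathbf 1_{E_\pi}]\ge0$, and
$$\frac d{d\lambda}\mathbb E(Y^{(k)})^2=2\sum_\pi\mathbb E\big[R_\pi(\lambda R_\pi+\sigma w_\pi^\top Z)\mathbf 1_{E_\pi}\big]\ge2\lambda\,\mathbb Er^2.$$
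Integrating and letting $k\to\infty$ proves (18). The Gaussian Poincaré inequality and the bound on $\|w_\pi\|_E$ give the variance bound.

Finally, let $Y=Y_{0,1}$. In (3), the values of $Y$ at a state are independent of the Gaussians at that state. Selecting the action with the largest Gaussian gives a lower bound. Maximizing the two terms separately gives an upper bound. Together,
$$\gamma(\alpha\mathbb EY+m_A)\le\mathbb EY\le\gamma\big(\alpha\mathbb EY+m_A+\sqrt{A\operatorname{Var}Y}\big).$$
Combining this with $\mathbb EY\le(\mathbb EY^2)^{1/2}\le\mathbb EY+\sqrt{\operatorname{Var}Y}$ proves the remaining claims. ∎
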